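# Sharp Dwell-Time Laws for Lyapunov-Based Switching of Affine Systems: A Dini Test, a Polytopic Criterion, and a Logarithmic Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a switched affine system whose origin is a stable equilibrium of an average system and an equilibrium of no mode. Steepest-decrease switching drives the state into the ball of radius $\varepsilon$ of a Lyapunov norm, with some minimum dwell time. We determine how this dwell time can scale with $\varepsilon$. First, every nondecreasing law $\tau$ with $\int_0^1\tau(\varepsilon)\varepsilon^{-2}d\varepsilon<\infty$ is guaranteed, up to a constant, by a single smooth norm arbitrarily close to any given Lyapunov norm. Second, suppose that the affine terms are affinely independent and that all modes enter the average, as always happens with two modes. Then the integral test is also necessary, unless some polytopic Lyapunov norm has a decreasing mode at every nonzero state. In that case, and only then, a single norm allows a dwell time proportional to $\varepsilon$, with a modified mode selection if there are more than two modes. Third, if the norm may depend on $\varepsilon$, a weighted $p$-norm with $p=O(\log(1/\varepsilon))$ always gives a dwell time proportional to $\varepsilon$, the best order for any switching law. No smaller order of $p\ge2$ suffices when the origin is not interior to the convex hull of the affine terms and the balls have bounded eccentricity.

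**Index Terms.** Switched affine systems, dwell time, polytopic Lyapunov functions, practical stabilization.

## I. Introduction

A switched affine system usually has to operate at a point where none of its modes is at rest. Holding the state near that point requires persistent switching, and actuators limit how often switches can occur. The basic design question is how much dwell time is compatible with a given accuracy.

Most available answers use a quadratic Lyapunov function of an average system. Reference [1] treats unrestricted switching; [2] and [3] compute attractive ellipsoids under sampling; and [4] obtains a positive dwell time by regularizing a steepest-decrease strategy. Fast periodic switching gives an ultimate bound proportional to the period, by classical averaging [5], but it does not make a prescribed region invariant or keep a given Lyapunov function decreasing.

Specifications are often polytopic, which has led to the study of other geometries. Reference [6] characterizes the polytopes that can be kept invariant under dwell time. Reference [7] shows that the strategy of [4] can fail for a polytopic Lyapunov function, because there may be states at which no mode decreases it. The closest work to ours is that of Cinto, Vallarella, Haimovich and Pellanda [8]. They replace the polytopic function by a weighted $p$-norm, a smoothing also used in [9], and prove that the resulting dwell time is positive. Their simulations show a gain over $p=2$ that peaks at an intermediate $p$.

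These results leave three questions open. How much dwell time can a change of norm provide? When one polytopic function fails, can another succeed? How large must $p$ be? We answer them as follows, with dwell times determined up to constant factors as the target radius $\varepsilon$ tends to zero.

1. Every nondecreasing law that passes a Dini test, for example $\varepsilon/\log^2(2/\varepsilon)$, is guaranteed by one fixed norm (Theorem III.3).
2. Under a nondegeneracy condition on the affine terms, a fixed norm can beat the Dini test exactly when some polytopic Lyapunov norm has a decreasing mode at every nonzero state. We give a geometric criterion for this (Theorem IV.1). Both alternatives occur in the plane.
3. The unmodified strategy of [8] reaches the optimal order $\varepsilon$ with a weighting matrix tuned to $\varepsilon$ and $p=O(\log(1/\varepsilon))$ (Theorem V.1). For underactuated systems, balls of bounded eccentricity and $p\ge2$, the dwell time is $O(\varepsilon^{p/(p-1)})$, so logarithmic growth is necessary (Theorem V.2).

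Section II sets up the strategy and relates dwell time to curvature. Sections III–V treat the three questions in turn. Section VI gives examples and Section VII concludes. The two longer proofs are in the appendices.

**Notation.** The Euclidean norm is $|\cdot|$, and $t_+=\max\{t,0\}$. Gradients and subgradients are row vectors. For a norm $\Psi$, $\Psi'(x;v)$ is the one-sided directional derivative, and
$$\mathcal G(\Psi)=\{(y,g):\Psi(y)=1,\ g\in\partial\Psi(y)\}$$
is a compact set. A norm is *smooth* if it is $C^1$ away from the origin; "$C^2$ norm" is meant in the same way. It is *$\delta$-close* to $\Psi_0$ if $(1-\delta)\Psi_0\le\Psi\le(1+\delta)\Psi_0$. A *polytopic* norm has the form $\Phi(x)=\max_{j\le m}r_jx$, with a set of rows closed under negation. Row $r_j$ is *active* at $x$ if $r_jx=\Phi(x)$. Positive constants $c,C$ may change from line to line and never depend on $\varepsilon$.

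## II. Steepest-Decrease Switching with General Norms

### A. Problem Statement

The system is
$$\dot x=f_\sigma(x)=A_\sigma x+b_\sigma,\qquad x\in\mathbb R^n,\quad \sigma\in\{1,\dots,N\}.\tag{1}$$
The following assumption is in force throughout.

**Assumption 1.** All $b_i$ are nonzero. There are $\lambda_i\ge0$ with $\sum_i\lambda_i=1$ such that $A:=\sum_i\lambda_iA_i$ is Hurwitz and $\sum_i\lambda_ib_i=0$.

A *Lyapunov norm* is a norm $\Psi$ with $gAy<0$ for all $(y,g)\in\mathcal G(\Psi)$. A *design* is a pair $(\Psi,w)$ satisfying $\nabla\Psi(x)Ax\le-w(x)$ for $x\ne0$. Here $\Psi$ is a smooth norm, and $w$ is continuous, positive definite and positively homogeneous of degree one.

Fix $\eta\in(0,1)$. For a design and a radius $\varepsilon>0$, set
$$D_i^\varepsilon=\{x:\Psi(x)\ge\varepsilon,\ \nabla\Psi(x)f_i(x)\ge-\eta w(x)\}.\tag{2}$$
Mode $i$ may flow where $\Psi\le\varepsilon$ or $\nabla\Psi f_i\le-\eta w$. It may be abandoned only in $D_i^\varepsilon$. The new mode is a *steepest* one, that is, a minimizer of $\nabla\Psi(x)f_k(x)$ over $k$. Averaging with the weights $\lambda_k$ shows that a steepest mode satisfies $\nabla\Psi f_k\le-w$.

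The space-regularized strategy of [8], with level $\varepsilon^p/p$, is the case $\Psi(x)=\|Rx\|_p$ and $w(x)=\|Sx\|_p^p/(p\Psi(x)^{p-1})$. In particular, $w=\alpha\Psi$ corresponds to $S=(p\alpha)^{1/p}R$.

### B. Dwell-Time Functions

Let $\xi_i(t,x)$ be the flow of mode $i$. Let $t_i^\varepsilon(x)\in[0,\infty]$ be the first time at which it meets $D_i^\varepsilon$. With $D^\varepsilon=\bigcup_kD_k^\varepsilon$, define
$$T(\varepsilon)=\inf_{x\in D^\varepsilon}\ \min_{i\text{ steepest at }x}t_i^\varepsilon(x),\qquad T^*(\varepsilon)=\inf_{x\in D^\varepsilon}\ \max_i t_i^\varepsilon(x).\tag{3}$$

Thus $T(\varepsilon)$ is the infimum of the times between consecutive jumps, over all solutions and initial conditions. The value $T^*(\varepsilon)$ is the best that any rule for selecting the new mode can obtain. Both functions are nondecreasing, and $T\le T^*$. They coincide when $N=2$, because at a point of $D_k^\varepsilon$ we have $t_k^\varepsilon=0$ and the other mode is steepest.

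By (2),
$$\Psi(\xi_i(t,x))\le\max\{\Psi(x),\varepsilon\}\qquad\text{for }0\le t\le t_i^\varepsilon(x).\tag{4}$$
If $T(\varepsilon)>0$, solutions exist for all time, $\Psi$ decays exponentially while it exceeds $\varepsilon$, and $\{\Psi\le\varepsilon\}$ is invariant.

**Lemma II.1.** *For small $\varepsilon$, a switching signal that keeps a trajectory in $\{|x|\le\varepsilon\}$ has dwell time at most $C\varepsilon$. Also, $T^*(\varepsilon)=O(\varepsilon)$ as $\varepsilon\to0$ for every design.*

*Proof.* Near the origin, $b_i^\top f_i(x)\ge|b_i|^2/2$. An arc that stays there therefore satisfies
$$|\xi_i(t,x)-x|\ge t|b_i|/2.\tag{5}$$
This proves the first claim. For the second, take a point of $\{\Psi=\varepsilon\}$ at which $\nabla\Psi$ is a positive multiple of $b_1^\top$. It lies in $D_1^\varepsilon$, and (4) and (5) bound every $t_i^\varepsilon$ there by $C\varepsilon$. ∎

### C. A Curvature Estimate

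Both of our constructions rest on the next lemma. It asks that the unit sphere be nearly flat along $b_i$ wherever $b_i$ is nearly tangent to it.

**Lemma II.2.** *Let $(\Psi,\alpha\Psi)$ be a design with $\Psi$ a $C^2$ norm and $|x|/\kappa\le\Psi(x)\le\kappa|x|$. Let $0<\varepsilon\le1$ and $\Lambda\ge1/\varepsilon$. Suppose that, on $\{\Psi=1\}$ and for all $i$,*
$$\|\nabla^2\Psi\|\le\Lambda,\qquad b_i^\top\nabla^2\Psi\,b_i\le\Lambda\big(\varepsilon^2+(\nabla\Psi\,b_i)^2\big).\tag{6}$$
*Then $T(\varepsilon)\ge c/\Lambda$, where $c$ depends only on the system, $\alpha$, $\eta$ and $\kappa$.*

*Proof.* Let $i$ be steepest at a point $x$ with $\Psi(x)\ge\varepsilon$, and suppose that $t_1=t_i^\varepsilon(x)$ is finite. The speed is bounded on $\{\Psi\le1\}$. Hence, if $\Psi$ falls to $\varepsilon/2$ before time $t_1$, then $t_1\ge c\varepsilon\ge c/\Lambda$. We may therefore assume that $\Psi\ge\varepsilon/2$ on $[0,t_1]$.

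Along the flow, put $\rho=\Psi(\xi_i)$, $y=\xi_i/\rho$, $f=b_i+\rho A_iy$ and $h=\nabla\Psi(y)f/\rho$. We have $h(0)\le-\alpha$ and $h(t_1)\ge-\eta\alpha$. So there is a subinterval on which $h$ passes from $-\alpha$ to $-\eta\alpha$ while staying between these values. On it,
$$|\nabla\Psi(y)b_i|=\rho\,|h-\nabla\Psi(y)A_iy|\le C\rho .$$
The Hessian is positive semidefinite and $\varepsilon\le2\rho$, so (6) gives
$$\dot h=\frac{f^\top\nabla^2\Psi(y)f}{\rho^2}+\frac{\nabla\Psi(y)A_if}{\rho}-h^2\le\frac{2b_i^\top\nabla^2\Psi(y)b_i}{\rho^2}+C\Lambda+C\Big(1+\frac1\rho\Big)\le C\Lambda .$$
The subinterval thus has length at least $(1-\eta)\alpha/(C\Lambda)$. ∎

For an arbitrary $C^2$ Lyapunov norm, the lemma gives $T(\varepsilon)\ge c\varepsilon^2$.

## III. Constructing the Lyapunov Norm

As in [8], we first choose a polytope and then smooth it. Here both steps are adapted to the vectors $b_i$.

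### A. Step 1: Aligning a Polytope with the Affine Terms

We begin with a standard fact, used for a similar purpose in [10, Prop. 3.1].

**Lemma III.1.** *Every neighborhood of $\mathcal G(\Psi_0)$ contains $\mathcal G(\Psi)$ for all norms $\Psi$ sufficiently close to $\Psi_0$. In particular, if $\Psi_0$ is a Lyapunov norm, there is $\alpha>0$ such that $gAy\le-\alpha$ on $\mathcal G(\Psi)$ for all sufficiently close $\Psi$.*

*Proof.* If $\Psi_k\to\Psi_0$, any sequence $(y_k,g_k)\in\mathcal G(\Psi_k)$ is bounded. The relations $\Psi_k(y_k)=g_ky_k=1$ and $g_kx\le\Psi_k(x)$ pass to the limit. So all its limit points lie in $\mathcal G(\Psi_0)$. ∎

Call a polytopic norm $\Phi$ *coherent*, with margin $\gamma\in(0,1/2]$, if the following holds for every $i$ and every $y$ with $\Phi(y)\le1$: among the rows with $r_jy>1-\gamma$, the numbers $r_jb_i$ are all nonnegative or all nonpositive.

**Lemma III.2.** *Every norm is a limit of coherent polytopic norms.*

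*Proof.* Approximate the unit ball by a symmetric polytope $Q$. For small $s>0$, let $\Phi$ have unit ball
$$P=Q+s\sum_i[-b_i,b_i].$$
For each $y\in P$ and each $i$, at least one of $y\pm sb_i$ lies in $P$. If $y+sb_i\in P$, every row with $r_jb_i>0$ satisfies $r_jy\le1-s\,r_jb_i$. The other case is symmetric. Any $\gamma\in(0,1/2]$ below all the nonzero numbers $s|r_jb_i|$ is therefore a margin. ∎

### B. Step 2: Smoothing at a Prescribed Rate

**Theorem III.3.** *Let $\tau:(0,1]\to(0,\infty)$ be nondecreasing, with*
$$\int_0^1\frac{\tau(\varepsilon)}{\varepsilon^2}\,d\varepsilon<\infty.\tag{7}$$
*For every Lyapunov norm $\Psi_0$ and every $\delta>0$, there is a design $(\Psi,\alpha\Psi)$, with $\Psi$ a $C^2$ norm $\delta$-close to $\Psi_0$, such that $T(\varepsilon)\ge c\,\tau(\varepsilon)$ for all $\varepsilon\in(0,1]$.*

*Proof.* Extend $\tau$ by the constant $\tau(1)$. Then $\tau(s)/s\le\int_s^\infty\tau(v)v^{-2}dv\le C$. Define
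$$k(s)=s^{-1/2}+\int_s^\infty\frac{\tau(v)}{v^3}\,dv,\qquad H(s)=\frac1{k(s)},\qquad H(0)=0 .$$
The function $H$ is continuous and increasing, and $H(s)\le2s^2/\tau(s)$. By (7) and Fubini's theorem, $k$ is integrable at zero. Let $u$ be the inverse of $s\mapsto\int_0^sk$, extended by zero to negative arguments. Then $u$ is $C^1$ and $u'=H(u)$.

Choose a coherent $\Phi$ close to $\Psi_0$, with margin $\gamma$. For $\gamma'\in(0,\gamma]$, put
$$\varphi(t)=a\int_{-\infty}^tu(s-1+\gamma')\,ds,\qquad G(x)=\sum_j\varphi(r_jx),$$
where $a$ is fixed by $\varphi(1)=1$. The function $\varphi$ is convex and $C^2$. It vanishes for $t\le1-\gamma'$ and satisfies $\varphi''=aH(\varphi'/a)$.

Let $\Psi$ be the norm with unit ball $\{G\le1\}$. Then $\Phi\le\Psi\le\Phi/(1-\gamma')$. On $\{G=1\}$, convexity gives $\nabla G(y)y\ge1$, so $\Psi$ is $C^2$ by the implicit function theorem. For suitable $\Phi$ and small $\gamma'$, $\Psi$ is $\delta$-close to $\Psi_0$ and Lemma III.1 supplies $\alpha$.

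Differentiating $G(x/\Psi(x))=1$ gives, on the unit sphere,
$$\nabla\Psi(y)=\sum_j\pi_jr_j,\qquad \pi_j=\frac{\varphi'(r_jy)}{\nabla G(y)y},\qquad \sum_j\pi_j\ge\sum_j\pi_jr_jy=1.\tag{8}$$
With $\theta=\nabla\Psi(y)b_i$, a second differentiation gives
$$b_i^\top\nabla^2\Psi(y)b_i=\frac{(b_i-\theta y)^\top\nabla^2G(y)(b_i-\theta y)}{\nabla G(y)y}\le2\sum_j\varphi''(r_jy)(r_jb_i)^2+C\theta^2 .$$

By coherence, the nonzero terms of $\theta=\sum_j\pi_jr_jb_i$ have one sign. Hence $\varphi'(r_jy)/a\le C_1|\theta|$ whenever $r_jb_i\ne0$. For these rows,
$$\varphi''(r_jy)\le aH(\varepsilon+C_1|\theta|)\le C\,\frac{\varepsilon^2+\theta^2}{\tau(\varepsilon)} .$$
Since $\tau(\varepsilon)\le C\varepsilon$, Lemma II.2 applies with $\Lambda=C/\tau(\varepsilon)$. ∎

**Remark III.4.** Condition (7) lets a solution of $u'=H(u)$ leave zero in finite time. This is the mechanism behind Osgood's uniqueness criterion [11].

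**Remark III.5.** The conclusion of [8] asks about targets that are not balls of a Lyapunov norm. Let $K$ be any symmetric convex body. Every ball of a Lyapunov norm inside $K$ lies in the maximal admissible set $K_\infty=\{x:e^{At}x\in K\ \forall t\ge0\}$ of [12]. For small $\alpha>0$, $\sup_{t\ge0}e^{\alpha t}\|e^{At}x\|_K$ is a Lyapunov norm, and it tends to the norm of $K_\infty$ as $\alpha\to0$. In Theorems III.3 and V.1, the unit ball can therefore be placed between $(1-\delta)K_\infty$ and $K$.

## IV. When a Polytopic Lyapunov Norm Works

We now decide whether a fixed norm can improve on (7). This section uses one further hypothesis, which follows from Assumption 1 when $N=2$.

**Assumption 2.** The vectors $b_1,\dots,b_N$ are affinely independent, and all $\lambda_i$ are positive.

Let $L=\operatorname{span}\{b_i\}$, and write $g\perp L$ if $gb_i=0$ for all $i$.

**Theorem IV.1.** *Under Assumptions 1 and 2, the following are equivalent.*

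*a) For some design, the integral of $T^*(\varepsilon)/\varepsilon^2$ diverges at $\varepsilon=0$.*

*b) For some design, $T^*(\varepsilon)\ge c\varepsilon$ for all $\varepsilon\in(0,1]$.*

*c) Some polytopic Lyapunov norm $\Phi$ satisfies $\min_i\Phi'(x;f_i(x))<0$ for all $x\ne0$.*

*d) Some Lyapunov norm $\Psi$ satisfies $gA_iy<0$ for every $i$ and every $(y,g)\in\mathcal G(\Psi)$ with $g\perp L$.*

The proof is in Appendix A. Item c) is the property whose failure, for particular polytopes, was found in [7]. Item d) asks for a common Lyapunov inequality, but only where the affine terms have no first-order effect.

**Corollary IV.2.** *Under Assumptions 1 and 2, let $\tau:(0,1]\to(0,\infty)$ be nondecreasing. Call $\tau$ achievable if some design has $T^*\ge c\tau$ near zero.*

- *If d) holds, $\tau$ is achievable if and only if $\tau(\varepsilon)=O(\varepsilon)$.*
- *If d) fails, $\tau$ is achievable if and only if (7) holds.*

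*One may replace $T^*$ by $T$ in the second case, and also in the first when $N=2$.*

*Proof.* Combine Lemma II.1 with Theorems III.3 and IV.1. ∎

When $N=n$, condition d) reduces to linear inequalities in one vector. This covers all planar two-mode systems.

**Proposition IV.3.** *Let Assumptions 1 and 2 hold with $N=n$, and fix a nonzero $g\perp L$. Then d) holds if and only if some $y\in\mathbb R^n$ satisfies*
$$gy=1,\qquad gA_iy<0\ \ \forall i,\qquad |ge^{At}y|<1\ \ \forall t>0.\tag{9}$$

*Proof.* Given d), scale the norm so that the maximum of $g$ on its unit ball is $1$. A maximizer satisfies (9).

Conversely, (9) implies $gAy<0$. Hence, for small $\alpha>0$, the matrix $A'=A+\alpha I$ is Hurwitz and $|ge^{A't}y|<1$ for all $t>0$. Let $B$ be the convex hull of $\{\pm e^{A't}y:t\ge0\}$ and of a small centered ellipsoid that is invariant for $A'$ and on which $|g|<1$. The body $B$ is invariant for $A'$, so it defines a Lyapunov norm. The only maximizer of $g$ on $B$ is $y$. Since $L$ has codimension one, d) follows. ∎

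## V. Choosing the Exponent $p$

The Dini test restricts a norm that must serve all radii at once. A norm tuned to one radius avoids this restriction, and it can be found within the class of [8]. Assumption 2 is not needed in this section.

**Theorem V.1.** *For every Lyapunov norm $\Psi_0$ and every $\delta>0$, there are $\alpha,c,C>0$ with the following property. For every sufficiently small $\varepsilon$, there are an even integer $p\le C\log(1/\varepsilon)$ and a matrix $R$ with at most $C\sqrt p$ rows such that $\Psi(x)=\|Rx\|_p$ is $\delta$-close to $\Psi_0$, the pair $(\Psi,\alpha\Psi)$ is a design, and*
$$T(\varepsilon)\ge c\,\varepsilon .$$

Appendix B gives $R$ explicitly. By Lemma II.1, no switching law improves this dwell time by more than a constant factor.

Call (1) *underactuated* if the origin is not interior to $\operatorname{conv}\{b_i\}$. This always holds when $N\le n$. The next bound applies to every controller that keeps a weighted $p$-norm ball invariant.

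**Theorem V.2.** *Let (1) be underactuated, let $p\ge2$, and let $\Omega=\{\|Rx\|_p\le1\}\subset\{|x|\le\varepsilon\}$. Suppose that from every point of $\Omega$ some signal with dwell time $T>0$ keeps the state in $\Omega$. For small $\varepsilon$:*

*a) if $\Omega\supset\{|x|\le\varepsilon/\kappa\}$, then $T\le C\varepsilon^{p/(p-1)}$;*

*b) if $\|R\,\cdot\|_p$ is a Lyapunov norm and every pair $(A,b_i)$ is controllable, then $T\le C\varepsilon^{1+1/p}$.*

*The constant $C$ and the threshold on $\varepsilon$ depend only on the system and, in a), on $\kappa$. In either case, $T\ge c\varepsilon$ forces $p\ge c'\log(1/\varepsilon)$.*

*Proof.* Choose a unit row $g$ with $gb_i\ge0$ for all $i$. Let $x_0$ maximize $g$ on $\Omega$, and let $\varrho$ be the inradius of $\Omega$, so that $gx_0\ge\varrho$.

A trajectory from $x_0$ that stays in $\Omega$ satisfies $gx(t)\ge gx_0-C\varepsilon t$. Therefore
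$$\Big\|R\,\frac{x_0+x(t)}2\Big\|_p\ge\frac{g(x_0+x(t))}{2gx_0}\ge1-\frac{C\varepsilon t}{\varrho}.$$
For $p\ge2$ and $u,v$ in the unit ball of $\ell_p$, Clarkson's inequality [13] gives
$$\|(u-v)/2\|_p^p\le1-\|(u+v)/2\|_p^p .$$
Using $1-s^p\le p(1-s)$, $p^{1/p}\le2$ and $|x|\le\varepsilon\|Rx\|_p$, we obtain
$$|x(t)-x_0|\le C\varepsilon(\varepsilon t/\varrho)^{1/p}.$$
The interval $[0,2T]$ contains a subinterval of length $T$ without switches. By (5),
$$T\le C\varepsilon(\varepsilon T/\varrho)^{1/p}.\tag{10}$$

Substituting $\varrho\ge\varepsilon/\kappa$ proves a).

For b), symmetry and convexity put half of the displacement over that subinterval in $\Omega$. This vector equals $\frac T2(b_i+O(\varepsilon))$ for some $i$. By controllability, there are fixed times $t_1,\dots,t_n\ge0$ for which the vectors $e^{At_k}b_i$ form a basis. Since $e^{At_k}\Omega\subset\Omega$, we get $\varrho\ge cT$ for small $\varepsilon$. Now (10) proves b).

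In both cases $T\ge c\varepsilon$ implies $\varepsilon^{1/p}\ge c/C$, which gives the last claim. ∎

## VI. Examples

### A. A System with a Working Polygon

The example of [7], [8] is
$$A_{1,2}=\begin{bmatrix}-1&\pm2\\ \mp2&-1\end{bmatrix},\qquad b_1=-b_2=\begin{bmatrix}2.5\\0\end{bmatrix}.$$
Take $\Psi=w=\|\cdot\|_p$ with $p\ge2$ fixed. On the unit sphere, $\theta=\nabla\Psi\,b_1$ satisfies $|\theta|=2.5|y_1|^{p-1}$. Hence
$$b_1^\top\nabla^2\Psi\,b_1\le C|\theta|^{(p-2)/(p-1)}\le C\varepsilon^{-p/(p-1)}(\varepsilon^2+\theta^2).$$
By Lemma II.2 and Theorem V.2, $T(\varepsilon)$ has exact order $\varepsilon^{p/(p-1)}$. So the exponent in Theorem V.2 a) is sharp, and in this example increasing $p$ improves the power of $\varepsilon$.

The Euclidean norm satisfies d), because $y^\top A_iy=-|y|^2$. Although the square fails [7], some other polygon has property c), and one smooth norm gives $T(\varepsilon)\ge c\varepsilon$ for all $\varepsilon\le1$.

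### B. A System with No Working Symmetric Polygon

Let
$$A=\begin{bmatrix}-1&-1\\1&-1\end{bmatrix},\qquad A_{1,2}=A\pm6I,\qquad b_1=-b_2=\begin{bmatrix}1\\0\end{bmatrix}.$$
Take $g=[0\ \ 1]$ and $y=(y_1,1)^\top$. At $t=\pi/2$, condition (9) requires $|y_1|<e^{\pi/2}<5$. Then $gA_1y=y_1+5>0$, so (9) is infeasible. The gap between $e^{\pi/2}$ and $5$ preserves this conclusion under small perturbations that retain Assumption 1.

For these systems, no polytopic Lyapunov norm has property c). A fixed norm can guarantee a dwell time of order $\varepsilon/\log^2(2/\varepsilon)$, but none can guarantee order $\varepsilon/\log(2/\varepsilon)$.

## VII. Conclusion

Under Assumptions 1 and 2, the nondecreasing dwell-time laws available from one Lyapunov norm form one of two classes: the laws that are $O(\varepsilon)$, or the laws that pass the Dini test. The first class occurs exactly when some polytopic Lyapunov norm always has a decreasing mode. Under Assumption 1 alone, a weighted $p$-norm tuned to the target attains the optimal order with logarithmic $p$. This growth of $p$ is necessary under the hypotheses of Theorem V.2.

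The constants were not optimized, and they depend on the polytope of Step 1. We do not know whether Theorem IV.1 has an analogue without Assumption 2. We also leave open when the unmodified steepest rule attains a linear law with a fixed norm for $N\ge3$.

## Appendix A. Proof of Theorem IV.1

Clearly b) implies a). We show that d) implies c) and b), and that each of a) and c) implies d).

### A.1. From d) to c)

Let $\Psi_0$ satisfy d). By Lemma III.1, nearby norms also satisfy it, so we may take $\Psi_0$ smooth. Since all $\lambda_i$ are positive, $\min_igb_i<0$ unless $g\perp L$. Compactness then gives $a>0$ such that every $(y,g)\in\mathcal G(\Psi_0)$ satisfies $gAy\le-3a$ and
$$\min_igb_i\le-3a\qquad\text{or}\qquad\max_igA_iy\le-3a.\tag{A.1}$$

Let $\Phi$ be a coherent polytopic norm close to $\Psi_0$, and let $\Phi(y)=1$. By Lemma III.1 and continuity of $\nabla\Psi_0$, all rows $r$ active at $y$ are close to $g=\nabla\Psi_0(y)$, uniformly in $y$. In particular $rAy\le-2a$, so $\Phi$ is a Lyapunov norm. Apply (A.1) at $y/\Psi_0(y)$.

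- In the first case, some $i$ has $rb_i\le-2a$ for all active rows.
- In the second case, $rA_iy\le-2a$ for all $i$ and all active rows. The sum $\bar r$ of the active rows has $\bar rb_i\le0$ for some $i$. By coherence, $rb_i\le0$ for each of them.

So there is $\rho_0\in(0,1]$, independent of $\Phi$, such that each $y$ has a mode $i$ with
$$rb_i\le0,\qquad r(A_iy+b_i/\rho_0)\le-2a\qquad\text{for all rows active at }y.\tag{A.2}$$
This proves c) at $x=\rho y$ for $\rho\le\rho_0$.

For $\rho\ge\rho_0$, averaging gives a mode with $g(A_iy+b_i/\rho)\le gAy\le-2a$. The vector $A_iy+b_i/\rho$ is bounded independently of $\rho$ and $\Phi$. If $\Phi$ is close enough to $\Psi_0$, every active row is negative on this vector. Thus c) holds.

### A.2. From d) to b)

Keep the norm $\Phi$ just constructed. Rows that are inactive at $y$ remain uniformly inactive nearby. By (A.2) and compactness, there is $\delta>0$ such that each $y$ with $\Phi(y)=1$ has a mode $i$ for which
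$$|y'-y|\le2\delta,\ \ ry'>1-\delta\quad\Longrightarrow\quad rb_i\le0,\ \ r(A_iy'+b_i/\rho_0)\le-a.$$

Smooth $\Phi$ as in Theorem III.3, with $\tau(s)=s^2$. Take $\gamma'\le\delta$ so small that $(\Psi,a\Psi)$ is a design and the unit sphere of $\Psi$ lies within $\delta$ of that of $\Phi$. By (8), the mode associated with $y$ satisfies
$$\nabla\Psi(x)f_i(x)\le-a\Psi(x)\qquad\text{if }0<\Psi(x)\le\rho_0\text{ and }|x/\Psi(x)-y|\le2\delta .$$
Starting from $\Psi(x)=\rho\le\rho_0$, the direction $x/\Psi(x)$ needs time at least $c\rho$ to move by $\delta$. Hence some mode has $t_i^\varepsilon(x)\ge c\rho$.

If $x\in D^\varepsilon$ and $\Psi(x)\ge\rho_0$, use a steepest mode. It avoids $D_i^{\rho_0/2}$ for a time $T(\rho_0/2)>0$, and it needs a fixed positive time to reach $\{\Psi\le\rho_0/2\}$. So $t_i^\varepsilon(x)\ge c$. The two estimates give b).

### A.3. A Fixed-Point Construction

Assume a) or c). Let $\Psi$ be the norm concerned and $B$ its unit ball. If $L=\mathbb R^n$, the inequalities in d) are vacuous. Otherwise, let $\Pi$ be the orthogonal projection with kernel $L$.

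For $z$ in the relative boundary of $\Pi B$, put $F_z=B\cap(z+L)$. This set is nonempty, compact and convex. On $z+L$ we have $\Psi\ge1$, with equality exactly on $F_z$. The nonempty compact set $\mathcal N_z=\{g\in\partial\Psi(y):g\perp L\}$ is the same for all $y\in F_z$. For a constant $a>0$, chosen below, define on $F_z$
$$\omega_i(y)=\max_{g\in\mathcal N_z}gA_iy,\qquad\mu_i=(\omega_i+a)_+,\qquad\bar\mu=\sum_i\lambda_i\mu_i .$$

By Assumption 2, $v\mapsto(v^\top b_i)_i$ is an isomorphism from $L$ onto $\{s\in\mathbb R^N:\sum_i\lambda_is_i=0\}$. So the equations $v(y)^\top b_i=\bar\mu(y)-\mu_i(y)$ define a continuous map $v:F_z\to L$.

Following the usual argument for variational inequalities [14], apply Brouwer's theorem to the map that sends $y$ to the point of $F_z$ nearest to $y+v(y)$. This gives $y\in F_z$ and $v=v(y)$ with
$$v^\top(y'-y)\le0\ \ \forall y'\in F_z,\qquad v^\top b_i=\bar\mu(y)\ \text{ whenever }\mu_i(y)=0.\tag{A.3}$$
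We will prove that $\bar\mu(y)=0$, that is,
$$\omega_i(y)\le-a\qquad\text{for all }i.\tag{A.4}$$

### A.4. Proof of (A.4) under c)

Let $y'\in F_z$, and apply c) at $\rho y'$ as $\rho\to0$. Some fixed $i$ has $\Psi'(y';b_i+\rho A_iy')<0$ for arbitrarily small $\rho$. It follows that
$$\Psi'(y';b_i)\le0,\qquad\omega_i(y')<0 .$$
Both conditions persist near $y'$ in $F_z$, the first because no new rows become active nearby. By compactness, we can choose $a=a(z)>0$ so that every point of $F_z$ has a mode with $\Psi'(\cdot\,;b_i)\le0$ and $\mu_i=0$.

Take such a mode at the point $y$ of (A.3). Since $\Psi$ is piecewise linear, $y+sb_i\in F_z$ for small $s>0$. Then (A.3) gives $\bar\mu(y)=v^\top b_i\le0$.

### A.5. Proof of (A.4) under a)

Take $a=\frac\eta2\min_{\Psi=1}w$, which does not depend on $z$. Suppose that $\bar\mu=\bar\mu(y)>0$. For $\theta>0$, define
$$\ell(y')=v^\top(y'-y)-\tfrac12|y'-y|^2,\qquad E(\theta)=\max_{y'\in z+L}\Big[\ell(y')-\frac{\Psi(y')-1}{\theta}\Big].$$
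The function $E$ is nondecreasing, and $0\le E\le|v|^2/2$. We will bound $T^*$ by increments of $E$.

*Step 1: A jump point at every small scale.* Let $y_\theta$ be the maximizer. Since $E(\theta)\ge0$, we have $\ell(y_\theta)\ge0$ and $\Psi(y_\theta)-1\le\theta|v|^2/2$. So $y_\theta$ is bounded, and its limit points as $\theta\to0$ lie in $F_z$ and have $\ell\ge0$. By (A.3), $y_\theta\to y$. Stationarity gives
$$|\nabla\Psi(y_\theta)b_i|=\theta\,|(v+y-y_\theta)^\top b_i|\le C_1\theta .$$

Put $\beta=a/(2C_1)$, $\theta=\beta\rho$ and $x=\rho y_\theta$. Then $\Psi(x)\ge\rho$ and, as $\rho\to0$,
$$\frac{\nabla\Psi(x)f_i(x)+\eta w(x)}{\rho}\ge-\frac a2+\omega_i(y)+2a-o(1).$$
For small $\rho$, it follows that $x\in D_i^\rho$ for every $i$ with $\mu_i(y)>0$. Such an index exists, so $x\in D^\rho$.

*Step 2: An increment of $E$.* Let $\Delta=\min\{T^*(\rho)/\rho,\Delta_0\}$, where $\Delta_0=\bar\mu/(2\max_i|b_i|^2)$. Suppose that $\Delta>0$. By (3), some mode $j$ has $t_j^\rho(x)\ge\rho\Delta$. Step 1 forces $\mu_j(y)=0$, so $v^\top b_j=\bar\mu$.

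We have $\xi_j(\rho\Delta,x)=\rho(y_\theta+\Delta b_j)+O(\rho^2\Delta)$. By (4),
$$\Psi(y_\theta+\Delta b_j)\le\Psi(y_\theta)+C_2\rho\Delta .$$
For small $\rho$ we also have
$$\ell(y_\theta+\Delta b_j)-\ell(y_\theta)=\Delta\Big(\bar\mu-(y_\theta-y)^\top b_j-\tfrac12\Delta|b_j|^2\Big)\ge\tfrac12\bar\mu\Delta .$$
Fix $M\ge\max\{2,\,4C_2/(\beta\bar\mu)\}$. Testing $E(M\theta)$ at $y_\theta+\Delta b_j$ yields
$$E(M\beta\rho)\ge E(\beta\rho)+\tfrac12\bar\mu\Delta-\frac{C_2\Delta}{M\beta}\ge E(\beta\rho)+\tfrac14\bar\mu\Delta .$$
By monotonicity, this also holds when $\Delta=0$.

*Step 3: Summation.* Sum over $\rho_k=M^{-k}$ for large $k$. Since $E$ is bounded, the numbers $\min\{T^*(\rho_k)/\rho_k,\Delta_0\}$ are summable. Hence so are the numbers $T^*(\rho_k)/\rho_k$, from some index on. Since $T^*$ is nondecreasing,
$$\int_{\rho_{k+1}}^{\rho_k}\frac{T^*(\varepsilon)}{\varepsilon^2}\,d\varepsilon\le(M-1)\frac{T^*(\rho_k)}{\rho_k}.$$
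This contradicts a), and (A.4) follows.

### A.6. From (A.4) to d)

Under c), let $Y$ consist of one point satisfying (A.4) over each vertex of $\Pi B$, together with the negatives of these points. Under a), let
$$Y=\{y:\Psi(y)=1,\ \nabla\Psi(y)\perp L,\ \nabla\Psi(y)A_iy\le-a\ \ \forall i\}.$$
In both cases $Y\subset B$ is compact and symmetric, and $\operatorname{conv}\Pi Y=\Pi B$. Moreover, $gA_iy<0$ for all $i$ whenever $y\in Y$, $g\in\partial\Psi(y)$ and $g\perp L$.

Let $\widetilde\Psi$ have unit ball $\widetilde B=\operatorname{conv}(Y\cup(1-\delta)B)$. For small $\delta>0$, it is a Lyapunov norm by Lemma III.1.

Take $(\tilde y,g)\in\mathcal G(\widetilde\Psi)$ with $g\perp L$. Since $\Pi\widetilde B=\Pi B$, the maximum of $g$ on $B$ is $1$. So $\tilde y$ is a convex combination of points $y\in Y$ with $gy=1$. At each of them $g\in\partial\Psi(y)$, and hence $gA_iy<0$. Therefore $gA_i\tilde y<0$ for every $i$, which is d). ∎

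## Appendix B. Proof of Theorem V.1

*Step 1: The matrix $R$.* Fix a coherent $\Phi(x)=\max_{j\le m}r_jx$ close to $\Psi_0$, with margin $\gamma$. Constants below may depend on $\Phi$. Let $p$ be the least even integer with $p\ge(8/\gamma)\log(1/\varepsilon)$, and let $J=\lfloor\sqrt p\rfloor$. Define
$$q_{jlk}=\Big(1-\frac kp\Big)r_j+\frac kp\,r_l,\qquad G(x)=\sum_j(r_jx)_+^p+\varepsilon p\sum_{j,l}\sum_{k=1}^Je^{\gamma k/2}(q_{jlk}x)_+^p .$$
Write this as $G(x)=\sum_qa_q(qx)_+^p$, treating the original rows as terms with $k=0$. The weighted family is closed under negation. Hence $G(x)=\|Rx\|_p^p$, where $R$ has the $m+m^2J$ rows $(a_q/2)^{1/p}q$.

The added rows have total weight at most $\varepsilon pm^2Je^{\gamma J/2}$, which tends to zero with $\varepsilon$. So, for small $\varepsilon$, we have $1\le G\le m+1$ on $\{\Phi=1\}$. Thus $\Psi=G^{1/p}$ tends to $\Phi$. This gives $\delta$-closeness and, by Lemma III.1, a rate $\alpha$ independent of $\varepsilon$.

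*Step 2: Reduction to one inequality.* We verify (6) with $\Lambda=C/\varepsilon$. By homogeneity, we may work at a point $y$ with $\Phi(y)=1$. For $b=b_i$, put
$$s_1=\sum_qa_q(qy)_+^{p-1}\,qb,\qquad s_2=\sum_qa_q(qy)_+^{p-2}(qb)^2 .$$
Differentiation gives $\nabla\Psi\,b=G^{1/p-1}s_1$ and $b^\top\nabla^2\Psi\,b\le ps_2$. Likewise, $\|\nabla^2\Psi\|\le Cp\le C/\varepsilon$. It remains to show that
$$ps_2\le C\big(\varepsilon+s_1^2/\varepsilon\big).\tag{B.1}$$

*Step 3: Little cancellation in $s_1$.* Let $d_j=1-r_jy\in[0,2]$ and $\beta_j=r_jb$. Inequality (B.1) is unchanged when $b$ is replaced by $-b$. By coherence, we may therefore assume that $\beta_j>0$ implies $d_j\ge\gamma$. From $1-s\le e^{-s}$,
$$(q_{jlk}y)_+^{p-1}\le(q_{jlk}y)_+^{p-2}\le e^4e^{-(p-k)d_j-kd_l}.\tag{B.2}$$

Call a term *remote* if its first index has $d_j\ge\gamma/2$. By (B.2), the remote terms contribute at most $Ce^{-\gamma p/4}\le C\varepsilon^2$, in total absolute value, to $s_1$ and to $s_2$.

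Every other term has $\beta_j\le0$. If it also has $qb>0$, then $\beta_l>0$, $d_l\ge\gamma$ and $qb\le Ck/p$. The positive terms of $s_1$ thus sum to at most
$$C\varepsilon^2+C\varepsilon\sum_{k\ge1}ke^{-\gamma k/2}\le C\varepsilon .$$
Consequently,
$$U:=\sum_qa_q(qy)_+^{p-1}|qb|\le|s_1|+C\varepsilon.\tag{B.3}$$

*Step 4: A lower bound on $U$.* Let $d=\min\{d_l:\beta_l\ne0\}$ and $u=e^{\gamma/2-d}$. Choose $j$ with $d_j=0$. If $\beta_j\ne0$, then $d=0$ and we take $l=j$. Otherwise, take $l$ with $\beta_l\ne0$ and $d_l=d$.

In both cases $|q_{jlk}b|\ge ck/p$. Since $k^2\le p$ and $p$ is large,
$$(q_{jlk}y)^{p-1}=(1-kd/p)^{p-1}\ge e^{-kd-k^2d^2/p}\ge e^{-4}e^{-kd}.$$
It follows that
$$U\ge c\,\varepsilon\sum_{k=1}^Jku^k.\tag{B.4}$$

*Step 5: An upper bound on $s_2$.* Suppose first that $d\le\gamma/2$. Then $u\ge1$, and (B.4) gives $p\le CU/\varepsilon$. Since $t^{p-2}\le2t^{p-1}+2^{2-p}$ for $t\ge0$, and $2^{-p}\le\varepsilon^2$,
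$$ps_2\le CpU+Cp\varepsilon^2\le C\big(U^2/\varepsilon+\varepsilon\big).$$

Now suppose that $d>\gamma/2$. Every term that is not remote has $\beta_j=0$. It contributes only if $\beta_l\ne0$, and then $d_l\ge d$ and $|qb|\le Ck/p$. By (B.2) and (B.4),
$$ps_2\le C\varepsilon\Big(1+\sum_{k=1}^Jk^2u^k\Big)\le C\varepsilon\Big(1+\sum_{k=1}^Jku^k\Big)^2\le C\big(\varepsilon+U^2/\varepsilon\big).$$
The middle inequality holds because, for $1\le k\le J$, the coefficient of $u^k$ in the square is $2k+(k^3-k)/6\ge k^2$.

In both cases, (B.3) gives (B.1). Lemma II.2 then yields $T(\varepsilon)\ge c\varepsilon$. ∎
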